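# On Early Termination and the Sparsity Needed for Support Recovery via Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying the support of a sparse signal without the restricted isometry property is a basic problem in high dimensional estimation. Shen and Li proved that hard thresholding pursuit (HTP), run with the true sparsity $s$, either finds the support or terminates early. Their theorem gives nothing in the second case, and the established remedies multiply the sparsity by at least the condition number $\kappa$.

For every signal, we determine exactly which sets of indices HTP can miss on noiseless problems, and we show that the guarantee is stable under noise. The answer is governed by the *width* $w\le s$ of the signal. Up to constants, this is the largest number of entries whose magnitudes agree within a factor of two. With sparsity $s$, HTP misses $O(\kappa^2w)$ indices after $O(s\kappa)$ iterations. With sparsity $s+O(\kappa^2w)$, it misses none. A variant recovers the support exactly with sparsity $s+O(\kappa w)$. For every list of magnitudes, this order is optimal among pursuit algorithms whose iteration count does not depend on the dimension.

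## 1. Introduction

Greedy and thresholding methods are standard tools for fitting sparse models. Much of their theory bounds the estimation error. In variable selection one asks for more, namely the support of the signal, and one needs it when the variables are too correlated for the restricted isometry property (RIP) to hold.

We study this question for hard thresholding pursuit (Foucart, 2011). Given a function $F$, a step size $\eta>0$, a sparsity parameter $k$ and an initial point $x^0$, the algorithm repeats

$$
\begin{aligned}
&\text{(HTP1)}\quad b^{t+1}=x^t-\eta\nabla F(x^t),\\
&\text{(HTP2)}\quad S^{t+1}=\operatorname{supp}(b^{t+1},k),\\
&\text{(HTP3)}\quad x^{t+1}=\arg\min\{F(x):\operatorname{supp}(x)\subset S^{t+1}\}.
\end{aligned}
$$

It terminates when $S^{t+1}=S^t$ for some $t\ge1$.

Bouchot et al. (2016) analyzed support recovery by HTP under RIP, and Yuan et al. (2016) replaced RIP by a relaxed sparsity $k=O(\kappa^2s)$. Shen & Li (2017a), henceforth SL, avoided both assumptions. Their main result (Theorem 6 of SL) takes $k=s$ and an arbitrary $s$-sparse signal that is strong enough. It states that HTP either recovers the support in a bounded number of iterations *or terminates early*.

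SL name the second alternative as the weakness of their theorem. To exclude it, they return to RIP or to $k=O(\kappa^2s)$. Axiotis & Sviridenko (2021, 2022) reduced the relaxation to $O(\kappa s)$ with other algorithms. For the problem of matching the objective value, Lin et al. (2026) give conditional evidence that the exponent of $\kappa$ cannot be lowered.

Two questions remain. What has HTP recovered when it terminates early? And how much extra sparsity does a given signal require?

### 1.1. Contribution

We answer both questions signal by signal.

First, we strengthen Theorem 6 of SL for the same algorithm, under a weaker condition on the signal strength. The early termination alternative is replaced by an explicit inequality that the set of missed indices must satisfy. Without noise, this inequality is necessary and sufficient. It gives the exact sparsity threshold of HTP for every signal, condition number and admissible step size.

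Second, we show that the relaxation need not scale with $s$. It scales with the width $w$, which is bounded for geometrically decaying signals. HTP needs $O(\kappa^2w)$ spare indices, and a simple variant needs $O(\kappa w)$. The latter is never worse in order than $O(\kappa s)$, and we prove a matching lower bound.

Third, in linear regression, the signal strength required by the variant does not grow with $\sqrt s$.

### 1.2. Notation

The target $\bar x\in\mathbb R^d$ has support $S$ with $|S|=s$. We write $a_i=|\bar x_i|$ and $\bar x_{\min}=\min_{i\in S}a_i$. The set $\operatorname{supp}(v,k)$ indexes $k$ largest entries of $v$ in magnitude, with ties broken arbitrarily. For an index set $\Omega$, the vectors $v_\Omega$ and $\nabla_\Omega F$ are restrictions to $\Omega$. The norm $\|\cdot\|$ is Euclidean, and $z_+=\max\{z,0\}$. The noise level used by SL is

$$\zeta=\max_{|\Omega|\le k+s}\|\nabla_\Omega F(\bar x)\|.$$

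Throughout, $k\ge s$ and $d\ge k+s$. In $O(\cdot)$ statements, $\eta M$ is a fixed constant in $(0,1)$, where $M$ is defined below.

### 1.3. Roadmap

Section 2 gives the assumptions and three preliminary results. Section 3 states the theorems and compares them with earlier work. Section 4 treats linear regression, Section 5 outlines the arguments, and Section 6 concludes. The appendix contains all proofs.

## 2. Problem Setup and Preliminary Results

Let $F$ be differentiable and put $D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$. We use the restricted strong convexity and smoothness assumptions of SL.

- **(A1)** $D_F(x,x')\ge\frac m2\|x-x'\|^2$ whenever $\|x-x'\|_0\le k+s$.
- **(A2)** $D_F(x,x')\le\frac M2\|x-x'\|^2$ whenever $\|x-x'\|_0\le 2k$.

Here $0<m\le M$, and $\kappa=M/m$.

**Definition 1.** The *width* of $\bar x$ is

$$w=\max_{\emptyset\ne U\subset S}\frac{\|\bar x_U\|_1^2}{\|\bar x_U\|^2}.$$

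The ratio for a single set is the numerical sparsity of Lopes (2013). A related condition on all subsets appears in Livshitz & Temlyakov (2014).

**Proposition 1.** *We have $1\le w\le s$. If $B$ is the largest number of the $a_i$, $i\in S$, in an interval $[\rho,2\rho]$, then $B/2\le w\le8B$. If the sorted magnitudes satisfy $a_{i+1}\le r a_i$ with $r<1$, then $w\le(1+r)/(1-r)$.*

Equal magnitudes give $w=s$. The magnitudes $a_i=\exp(-i^{1/p})$, for a fixed $p\ge1$, give $w=O(s^{1-1/p})$.

The next result measures the progress of any sufficiently greedy descent. For $U\subset S$ and $\rho>0$, let

$$n_U(\rho)=\sum_{i\in U}\min\{1,a_i/\rho\},\qquad n_U(0)=|U|.$$

**Proposition 2.** *Assume (A1), and fix $U\subset S$ and $\theta>0$. For $0\le t\le n$, let $x^t$ minimize $F$ over the vectors supported on $T_t$, where $|T_t\cup S|\le k+s$ and $S\setminus T_t\subset U$. Suppose that*

$$F(x^t)-F(x^{t+1})\ge\theta\|\nabla F(x^t)\|_\infty^2\qquad(0\le t<n).$$

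*If $\rho\ge0$ and $n\ge 2n_U(\rho)/(\theta m)$, then*

$$\|x^n-\bar x\|\le\frac2m\|\nabla_{T_n\cup S}F(\bar x)\|+\frac{\sqrt w}{2}\rho .$$

We now define the quantity that decides early termination.

**Definition 2.** For $z\ge0$, let

$$\alpha(z)=\max_{0\le h\le1/\eta}\frac{(h-mz)(Mz-h)}{mM},\qquad \beta(z)=1-(1-z)_+^2 .$$

The *capacity* of a nonempty set $U\subset S$ is

$$K(U)=\sup_{\tau>0}\Big\{\sum_{i\in U}\alpha(a_i/\tau)+\sum_{i\in S\setminus U}\beta(a_i/\tau)\Big\}.\tag{1}$$

We also set

$$\Gamma=\frac1{4\eta^2}\Big(\frac1m-\frac1M\Big)^2=\Big(\frac{\kappa-1}{2\eta M}\Big)^2 .$$

The quantities $K_\lambda$ and $\Gamma_\lambda$ are obtained by replacing $(m,M)$ with $(m_\lambda,M_\lambda)=(m-\lambda m,\,M+\lambda m)$.

**Proposition 3.** *For every nonempty $U\subset S$ and $\lambda\in[0,1)$,*

$$K_\lambda(U)\le s-|U|+\Gamma_\lambda\frac{\|\bar x_U\|_1^2}{\|\bar x_U\|^2}.$$

*If $\eta\le1/M$ and $U$ indexes the $|U|$ smallest magnitudes in $S$, then*

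$$K(U)\ge s-|U|+\Gamma\frac{\|\bar x_U\|^2}{\|\bar x_U\|_\infty^2}.$$

## 3. Main Results

We first treat HTP itself, and then a variant that uses fewer spare indices.

**Theorem 4.** *Assume (A1) and (A2), let $\eta<1/M$, and suppose that*

$$\zeta\le\lambda m\,\bar x_{\min}\quad\text{for some }\lambda\in[0,1/2).\tag{2}$$

*Run HTP from any initial point until it terminates or has made*

$$t_{\max}=1+\Big\lceil\frac{4s\kappa}{1-\eta^2M^2}\Big\rceil$$

*iterations. Let $U$ be the set of indices of $S$ that are absent from the last support. Then $U=\emptyset$ or $k\le K_\lambda(U)$. In particular, whether or not HTP terminates early,*

$$|U|\le\big(\Gamma_\lambda w-(k-s)\big)_+ .\tag{3}$$

Since $\Gamma_\lambda\le(\eta m)^{-2}$, HTP with $k=s$ misses $O(\kappa^2w)$ indices, and $k=s+O(\kappa^2w)$ suffices to miss none. Without noise, the capacity inequality cannot be improved for any signal or any set $U$.

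**Theorem 5.** *Fix $\bar x$, $m$, $M$, $\eta$ and a nonempty $U\subset S$ with $k\le K(U)$. There is a least-squares function $F$, with $\nabla F(\bar x)=0$ and Hessian spectrum in $[m,M]$, on which some run of HTP terminates and misses exactly $U$.*

*If $k<K(U)$, this run involves no ties. If in addition one entry of $\bar x$ indexed by $S\setminus U$ is made sufficiently large, the run can start from $x^0=0$.*

**Corollary 6.** *Let $\eta<1/M$ and $k^*=\max_{U\ne\emptyset}K(U)$. The following are equivalent:*

1. *For every $F$ satisfying (A1), (A2) and $\nabla F(\bar x)=0$, every run of HTP ends with a support containing $S$.*
2. *$k>k^*$.*

*Moreover,*

$$\max\{s-1+\Gamma,\ \Gamma w/32\}\le k^*\le s-1+\Gamma w .$$

**An example.** Take $a_i=2^{-i}$, $\kappa=9$, $\eta=0.8/M$ and no noise. Then $w\le3$ and $\Gamma=25$. However large $s$ is, HTP with $k=s$ misses at most 75 indices. The choice $k=s+75$ always succeeds, while $k=s+24$ can fail. Theorem 8 of SL requires $k>1014s$ for the same problem.

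**Iteration complexity.** Theorem 4 uses $O(s\kappa)$ iterations. SL report $O(s\kappa\log\kappa)$. The contraction factor in their Theorem 6 is $1-\Theta(1/(s\kappa))$, so the explicit bound there has order $s^2\kappa\log\kappa$.

**Conditions.** SL assume $\bar x_{\min}>(2\sqrt2+\sqrt\kappa)\zeta/m$. Condition (2) asks only for $\bar x_{\min}>2\zeta/m$. Hence Theorem 4 applies whenever Theorem 6 of SL does.

Corollary 6 shows that the factor $\kappa^2$ is intrinsic to HTP. It drops to $\kappa$ if the spare indices are chosen one at a time and then released together. Put $c=\lceil4\kappa\rceil$. A *cycle of order $p$* starts from a set of $s$ indices and the minimizer of $F$ on it, and has two steps.

1. Repeat $cp$ times: add an outside index whose gradient entry is largest in magnitude, and apply (HTP3).
2. Keep the indices of the $s$ largest entries of the iterate, and apply (HTP3).

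Each application of (HTP3) counts as one iteration. The *halving schedule from $p$* consists of the cycles of orders $p,\lfloor p/2\rfloor,\lfloor p/4\rfloor,\dots,1$. The noise now enters through

$$\nu=\max\{\|\nabla_\Omega F(\bar x)\|:\ |\Omega\setminus S|\le c+1\}.$$

**Theorem 7.** *Let $q$ be an integer with $2w\le q\le3s$. Assume (A1) and (A2) with $k\ge s+cq$, and suppose that $\bar x_{\min}\ge4\nu/m$. From any set of $s$ indices, run $\lceil7s/q\rceil$ cycles of order $q$, followed by the halving schedule from $q$. Then the final support is exactly $S$. Every iterate is $(s+cq)$-sparse, and there are at most $16(c+1)s$ iterations.*

For signals of small width, early termination can also be repaired with no assumption on $F$ beyond those of Theorem 6 of SL.

**Corollary 8.** *Assume (A1) and (A2) with $k=s$. Let $\eta<1/M$, $\bar x_{\min}\ge4\zeta/m$ and $p=\lceil\Gamma_{1/4}w\rceil$. If $(c+1)p\le s$, then HTP with $k=s$, run as in Theorem 4 and followed by the halving schedule from $p$, returns exactly $S$.*

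The sparsity $s+O(\kappa w)$ in Theorem 7 is optimal in a broad model. A *pursuit algorithm with budget $k$* names a set of at most $k$ indices in each iteration. It may then evaluate $F$ and the full gradient at any vectors supported on that set. Its choices may be random and may depend on all earlier answers.

**Theorem 9.** *Fix any positive magnitudes $a_1,\dots,a_s$ of width $w$, and suppose that $k\le\kappa w/12$. There is a random noiseless least-squares problem whose signal has these magnitudes, which satisfies (A1) and (A2) with $M/m\le\kappa$, and which has the following property. For every pursuit algorithm with budget $k$, with probability at least $1/2$, none of its first $\lfloor d/(4sk)\rfloor$ sets contains $S$.*

Thus, for every list of magnitudes, the least budget that permits an iteration bound independent of $d$ is $\Theta(s+\kappa w)$.

**Comparison to prior work.** Table 1 lists RIP-free guarantees. The last column gives the order of the required lower bound on $m\bar x_{\min}$.

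*Table 1. RIP-free guarantees for support recovery.*

| Result | Method | Sparsity | Guarantee | Signal strength |
|---|---|---|---|---|
| SL, Theorem 6 | HTP | $s$ | none after early termination | $\sqrt\kappa\,\zeta$ |
| SL, Theorem 8 | HTP | $O(\kappa^2s)$ | contains $S$ | $\sqrt\kappa\,\zeta$ |
| Zhang (2011); Somani et al. (2018) | orthogonal matching pursuit | $O(s\kappa\log\kappa)$ | contains $S$ | $\zeta$ |
| Axiotis & Sviridenko (2021) | regularized thresholding | $O(\kappa s)$ | contains $S$ | $\zeta$ |
| **Theorem 4** | HTP | $s$ | misses $O(\kappa^2w)$ indices | $\zeta$ |
| **Theorem 4** | HTP | $s+O(\kappa^2w)$ | contains $S$ | $\zeta$ |
| **Theorem 7** | cycles | $s+O(\kappa w)$ | equals $S$ | $\nu\le\zeta$ |

Our study of terminal points follows the approach of Yuan et al. (2016). Axiotis & Sviridenko (2021, 2022) constructed bad fixed points of sparsity $\Omega(\kappa^2s)$ for particular signals. Theorems 4 and 5 characterize the possible missed sets for every signal. Davenport & Wakin (2010) observed, under RIP, that fast decay helps greedy recovery. The cycles combine orthogonal matching pursuit with the pruning step of subspace pursuit (Dai & Milenkovic, 2009), and we claim novelty only for their analysis.

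Shen & Li (2017b) state that a single-swap variant of HTP needs only $k=s+O(\kappa^2)$; see also the account in Axiotis & Sviridenko (2021). Such a bound cannot hold for all signals. With equal magnitudes, $\kappa\ge24$ and $s$ much larger than $\kappa^2$, it would give $k\le2s\le\kappa w/12$, and Theorem 9 applies.

**Weakness.** When $w$ is comparable to $s$, our sparsity bound has the known order $\kappa s$. Theorem 9 shows that this is unavoidable. We assume exact solutions in (HTP3), as Theorem 6 of SL does. The schedule in Theorem 7 needs upper bounds on $\kappa$ and $w$. Finally, Corollary 6 concerns all initial points, and we cover the zero initialization only in the case stated in Theorem 5.

## 4. Statistical Results

Consider $y=A\bar x+\varepsilon$, where $A\in\mathbb R^{N\times d}$ is fixed, its columns have norm at most $\sqrt N$, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Let $F(x)=\|y-Ax\|^2/(2N)$.

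The target in Theorem 7 is arbitrary, so we may take it to be the least-squares fit on $S$. The gradient at that point vanishes on $S$, and only $c+1$ gradient entries contribute to $\nu$.

**Corollary 10.** *Let $q=\lceil3w\rceil$ and $\delta\in(0,1)$. Assume (A1) and (A2) with $k\ge s+cq$. If*

$$\bar x_{\min}\ge\frac{5\sqrt{c+1}}{m}\,\sigma\sqrt{\frac{2\log(2d/\delta)}{N}},$$

*then the procedure of Theorem 7 returns $S$ with probability at least $1-\delta$.*

With the usual estimate of $\zeta$, the condition of SL is larger by a factor of order $\sqrt{k+s}$. This saving holds for all signals, including those with $w=s$.

Concave penalties also avoid the factor $\sqrt s$, and they can have a better dependence on $\kappa$ (Zhang, 2010; Loh & Wainwright, 2017). Those results use a penalty tuned to the noise. They also assume curvature on approximately sparse vectors, or at a sparsity level that is a $\kappa$-dependent multiple of $s$.

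## 5. Proof Sketch

Suppose that HTP terminates at a point whose smallest retained entry has magnitude $\tau$. Each false index then contributes at least $\tau^2$ to the squared error, and each gradient entry is at most $\tau/\eta$. Strong convexity and smoothness force the gradient on the missed indices to account for this error. The resulting inequality separates over the coordinates, and maximizing each term gives the capacity (1). Conversely, a quadratic function realizes any error and gradient that satisfy the inequality.

For Proposition 2, we bound the objective gap by a piecewise linear function of the largest gradient entry, and we integrate to count the steps. This refines the $\ell_1$ analysis of greedy methods by Shalev-Shwartz et al. (2010). It is also a continuous form of the partition by magnitude used by Zhang (2011), Bouchot et al. (2016) and SL.

For Theorem 7, we track the magnitude $\rho$ down to which a cycle resolves the signal. Pruning loses only $O(w)$ entries at that magnitude, so each cycle raises $n_S(\rho)$ by a fixed fraction of $q$. Once few indices are missing, shorter cycles suffice, and they pick up less noise.

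The instance in Theorem 9 hides the widest part of the signal among coordinates with identical gradient entries. It is in the spirit of the greedy counterexample of Foster et al. (2015).

## 6. Conclusion and Future Work

We have replaced the early termination alternative of SL by an inequality that is exact for every signal in the noiseless case. The sparsity that a signal requires is of order $s+\kappa^2w$ for HTP and $s+\kappa w$ for the best pursuit algorithm. For fixed $\kappa$ and $w=o(s)$, sparsity $(1+o(1))s$ therefore suffices without RIP.

It remains to determine the exact threshold under noise or from the zero initialization, and to allow inexact solutions in (HTP3).

## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 1

A singleton gives $w\ge1$, and Cauchy–Schwarz gives $w\le s$. If $U$ indexes $B$ magnitudes in $[\rho,2\rho]$, then

$$\|\bar x_U\|_1^2/\|\bar x_U\|^2\ge\|\bar x_U\|_1/\|\bar x_U\|_\infty\ge B/2.$$

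Now take any nonempty $U$ and any $\rho>0$. The magnitudes above $\rho$ sum to at most $\|\bar x_U\|^2/\rho$. The others sum to at most $B\rho\sum_{j\ge0}2^{-j}=2B\rho$. Choosing $\rho=\|\bar x_U\|/\sqrt{2B}$ gives $\|\bar x_U\|_1^2\le8B\|\bar x_U\|^2$.

Under geometric decay,

$$\|\bar x_U\|_1^2=\sum_{i\in U}a_i\Big(a_i+2\sum_{j\in U,\,j>i}a_j\Big)\le\Big(1+\frac{2r}{1-r}\Big)\|\bar x_U\|^2.\qquad\blacksquare$$

### A.2. Proof of Proposition 2

Write $g^t=\nabla F(x^t)$, $\Delta_t=F(x^t)-F(\bar x)$ and $r_t=2\|g^t\|_\infty/m$. Define

$$\varphi(r)=\frac m2\sum_{i\in U}a_i(r-a_i)_+ .$$

The gradient $g^t$ vanishes on $T_t$. Hence (A1) gives

$$\Delta_t\le\langle g^t,x^t-\bar x\rangle-\frac m2\|x^t-\bar x\|^2\le\sum_{i\in S\setminus T_t}\Big(|g_i^t|a_i-\frac m2a_i^2\Big)\le\varphi(r_t).\tag{4}$$

We claim that $\Delta_n\le\varphi(\rho)$. Suppose not. Then $U\neq\emptyset$ by (4), and $\Delta_0\ge\dots\ge\Delta_n>\varphi(\rho)\ge0$.

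The function $\varphi$ is continuous, unbounded, and strictly increasing where it is positive. Let $\psi$ be its inverse on $(0,\infty)$. By (4), $\psi(v)\le r_t$ for $0<v\le\Delta_t$. Therefore

$$\int_{\Delta_{t+1}}^{\Delta_t}\frac{dv}{\psi(v)^2}\ge\frac{\Delta_t-\Delta_{t+1}}{r_t^2}\ge\frac{\theta m^2}{4}.$$

Summing over $t$ and substituting $v=\varphi(r)$, we obtain

$$\frac{n\theta m^2}{4}<\int_{\varphi(\rho)}^\infty\frac{dv}{\psi(v)^2}=\frac m2\sum_{i\in U}a_i\int_{\max\{\rho,a_i\}}^\infty\frac{dr}{r^2}=\frac m2\,n_U(\rho).$$

This contradicts the assumption on $n$, which proves the claim.

Let $V=\{i\in U:a_i<\rho\}$. By the definition of the width,

$$\varphi(\rho)\le\frac m2\big(\rho\sqrt w\,\|\bar x_V\|-\|\bar x_V\|^2\big)\le\frac{mw\rho^2}{8}.$$

Put $D=\|x^n-\bar x\|$ and $\xi=\|\nabla_{T_n\cup S}F(\bar x)\|$. By (A1),

$$\tfrac m2D^2\le\Delta_n+\xi D\le mw\rho^2/8+\xi D.$$

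Thus $D\le2\xi/m+\sqrt w\rho/2$. $\blacksquare$

### A.3. Proof of Proposition 3

The upper bound uses only $0<m\le M$, so it suffices to treat $\lambda=0$. Fix $\tau$, let $z=(a_i/\tau)_{i\in U}$, and let $h_i$ attain $\alpha(z_i)$. The number $P=\langle h,z\rangle/\|z\|$ satisfies $0\le P\le\|h\|$ and $P\le\|z\|_1/(\eta\|z\|)$. Hence

$$\sum_{i\in U}\alpha(z_i)\le\frac{(M+m)P\|z\|-P^2}{mM}-\|z\|^2\le\frac{(M-m)^2}{4m^2M^2}P^2\le\Gamma\frac{\|z\|_1^2}{\|z\|^2}.$$

The middle step maximizes a quadratic in $\|z\|$. Since $\beta\le1$, the upper bound follows.

For the lower bound, let $\mu=2mM/(m+M)\le M$ and $\tau=\eta\mu\|\bar x_U\|_\infty$. Every $i\in S\setminus U$ has $a_i\ge\tau$, so $\beta(a_i/\tau)=1$. For $i\in U$, the choice $h=\mu a_i/\tau\le1/\eta$ gives

$$\alpha(a_i/\tau)\ge\Big(\frac{M-m}{M+m}\Big)^2\frac{a_i^2}{\tau^2}=\Gamma\frac{a_i^2}{\|\bar x_U\|_\infty^2}.$$

Summing completes the proof. $\blacksquare$

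## Appendix B. Proofs for Sections 3 and 4

We use one standard fact (Nesterov, 2004, Theorems 2.1.5 and 2.1.12). Let $f$ be $m$-strongly convex and $M$-smooth on a Euclidean space. For $e=x-x'$ and $v=\nabla f(x)-\nabla f(x')$, we have $(M+m)\langle v,e\rangle\ge mM\|e\|^2+\|v\|^2$. Equivalently,

$$\Big\|v-\frac{M+m}2e\Big\|\le\frac{M-m}2\|e\|.\tag{5}$$

We also use the identity, valid for all vectors $e$ and $g$,

$$\Big(\frac{M-m}2\Big)^2\|e\|^2-\Big\|g-\frac{M+m}2e\Big\|^2=\sum_i(g_i-me_i)(Me_i-g_i).\tag{6}$$

### B.1. Proof of Theorem 4

**Case 1: HTP has not terminated.** Fix $1\le t<t_{\max}$. Write $x=x^t$, $g=\nabla F(x)$, $E=S^{t+1}\setminus S^t$ and $L=S^t\setminus S^{t+1}$. Then $|E|=|L|\ge1$.

Since $g$ vanishes on $S^t$, the vector $b^{t+1}$ equals $x$ on $S^t$ and $-\eta g$ elsewhere. So (HTP2) implies $\|x_L\|\le\eta\|g_E\|$ and $\|g_E\|\ge\|g\|_\infty$. The vector $x-x_L-g_E/M$ is supported on $S^{t+1}$. By (A2),

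$$F(x^{t+1})-F(x)\le-\frac{\|g_E\|^2}{2M}+\frac M2\|x_L\|^2\le-\frac{1-\eta^2M^2}{2M}\|g\|_\infty^2 .$$

Apply Proposition 2 to $x^1,\dots,x^{t_{\max}}$, with the set $S$, with $\rho=0$, and with $\theta=(1-\eta^2M^2)/(2M)$. It gives $\|x^{t_{\max}}-\bar x\|\le2\zeta/m<\bar x_{\min}$. Hence $U=\emptyset$.

**Case 2: HTP has terminated.** Let $T$ be the last support and $x$ the last iterate. Put $g=\nabla F(x)$ and $\tau=\min_{i\in T}|x_i|$. Termination gives $g_T=0$ and $\eta\|g\|_\infty\le\tau$.

Suppose that $U=S\setminus T$ is nonempty. Then $e=x-\bar x$ has norm at least $\bar x_{\min}$, so $\zeta\le\lambda m\|e\|$ by (2). The set $\Omega=T\cup U$ has at most $k+s\le2k$ elements. Applying (5) to $F$ restricted to $\mathbb R^\Omega$ gives

$$\Big\|g_\Omega-\frac{M+m}2e\Big\|\le\frac{M-m}2\|e\|+\zeta\le\frac{M_\lambda-m_\lambda}2\|e\|.$$

Since $M_\lambda+m_\lambda=M+m$, identity (6) yields

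$$\sum_{i\in\Omega}(g_i-m_\lambda e_i)(M_\lambda e_i-g_i)\ge0.\tag{7}$$

If $\tau=0$, then $g=0$ and (7) forces $e=0$, which is false. So we may divide (7) by $m_\lambda M_\lambda\tau^2$. There are three kinds of terms.

- For $i\in T\setminus S$, the term is $-e_i^2/\tau^2\le-1$.
- For $i\in T\cap S$, we have $|e_i|\ge(\tau-a_i)_+$. The term is at most $\beta(a_i/\tau)-1$.
- For $i\in U$, we have $g_ie_i\le|g_i|a_i$ and $|g_i|/\tau\le1/\eta$. The term is at most $\alpha(a_i/\tau)$, computed with $(m_\lambda,M_\lambda)$.

As $|T|=k$, summing gives $k\le K_\lambda(U)$. Proposition 3 then gives (3). $\blacksquare$

### B.2. Proof of Theorem 5

The expression in (1) is continuous in $\tau$. It tends to $-\infty$ as $\tau\to0$ and to $0$ as $\tau\to\infty$. Since $K(U)\ge k>0$, the supremum is attained at some $\tau$. For $i\in U$, let $h_i$ attain $\alpha(a_i/\tau)$.

Choose a set $J$ of $k-s+|U|$ indices outside $S$, and put $T=J\cup(S\setminus U)$. Define $x$ and $g$ by

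$$x_i=\tau\ \ (i\in J),\qquad x_i=\operatorname{sign}(\bar x_i)\max\{a_i,\tau\}\ \ (i\in S\setminus U),\qquad g_i=-\operatorname{sign}(\bar x_i)\tau h_i\ \ (i\in U),$$

with all other entries zero. For $e=x-\bar x$, the right side of (6) equals $mM\tau^2(K(U)-k)\ge0$. Thus $v=g-\frac{M+m}2e$ satisfies $\|v\|\le\frac{M-m}2\|e\|$.

Let $R$ be the Householder reflection that maps $e/\|e\|$ to $v/\|v\|$. If $v=0$ or the two unit vectors coincide, let $R=I$. Put

$$H=\frac{M+m}2I+\frac{\|v\|}{\|e\|}R,\qquad F(y)=\frac12\|H^{1/2}(y-\bar x)\|^2 .$$

The matrix $H$ is symmetric, its spectrum lies in $[m,M]$, and $He=g$. Since $g_T=0$, the point $x$ minimizes $F$ on $T$. Since $\eta\|g\|_\infty\le\tau\le\min_{i\in T}|x_i|$, the set $T$ is a valid outcome of (HTP2) at $x$. The run started at $x$ can therefore terminate at $T$.

If $k<K(U)$, multiply $g$ by a factor slightly below 1 before constructing $H$. The right side of (6) stays positive, and now $\eta\|g\|_\infty<\tau$. So there is no tie, and the spectrum of $H$ lies in $(m,M)$.

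For the last assertion, fix $j\in S\setminus U$, keep $\tau$ and $g$, and raise $a_j$ to at least $2\tau$. This makes $e_j=0$ and does not decrease the right side of (6). From then on, $e$ and $H$ do not depend on $a_j$. Because $e_j=v_j=0$, the $j$th basis vector $u$ is an eigenvector of $H$. Replace $H$ by

$$H'=H+\epsilon(\mathbf 1_Tu^\top+u\mathbf 1_T^\top).$$

The error $e'$ of the new minimizer on $T$ is determined by $(H'e')_T=0$ and $e'_{T^c}=-\bar x_{T^c}$. It is independent of $a_j$ and tends to $e$ as $\epsilon\to0$. So we can fix $\epsilon>0$, independently of $a_j$, such that $H'$ has spectrum in $[m,M]$ and HTP still terminates at $T$ without ties.

Finally, $-\nabla F(0)=H'\bar x$ equals $\bar x_jH'u$ plus a vector independent of $a_j$, and $H'u$ has support exactly $T$. For large $a_j$, the run from zero therefore has $S^1=S^2=T$. $\blacksquare$

### B.3. Proof of Corollary 6

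If $k>k^*$, Theorem 4 with $\lambda=0$ gives a support containing $S$. The corresponding iterate is $\bar x$, and so is every later iterate. If $k\le k^*$, Theorem 5 gives a run that fails.

The upper bound on $k^*$ follows from Proposition 3. For the lower bounds, apply the second part of that proposition twice. One smallest entry gives $k^*\ge s-1+\Gamma$. If $[\rho,2\rho]$ contains $B$ magnitudes, the set $U=\{i\in S:a_i\le2\rho\}$ gives $k^*\ge\Gamma B/4\ge\Gamma w/32$. $\blacksquare$

### B.4. Proof of Theorem 7

**One cycle.** Consider a cycle of order $p$ that starts from $L$ and ends at $L'$. Let $U=S\setminus L$, $U'=S\setminus L'$ and $u=|U|=|L\setminus S|$. Let $T$ and $x$ be the set and the iterate just before pruning.

By (A2), adding an index lowers $F$ by at least $\|\nabla F\|_\infty^2/(2M)$. So Proposition 2 applies with $\theta=1/(2M)$ to every $\rho$ with $n_U(\rho)\le p$.

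The set $T\setminus S$ has at most $u+cp\le(c+1)\max\{u,p\}$ elements. Splitting it into groups of size at most $c+1$ gives

$$\|\nabla_{T\cup S}F(\bar x)\|\le\sqrt{\max\{u,p\}}\,\nu .$$

The pruning rule and $|U'|=|L'\setminus S|$ give $\|x_{U'}\|\le\|x_{L'\setminus S}\|$. Hence

$$\|\bar x_{U'}\|\le\|(x-\bar x)_{U'}\|+\|(x-\bar x)_{L'\setminus S}\|\le\sqrt2\,\|x-\bar x\|.$$

Combining these facts with $\nu\le m\bar x_{\min}/4$, we obtain

$$\|\bar x_{U'}\|\le\frac{\sqrt{\max\{u,p\}}\;\bar x_{\min}+\sqrt w\,\rho}{\sqrt2}\qquad\text{whenever }n_U(\rho)\le p.\tag{8}$$

**Few missing indices.** If $u\le p$, take $\rho=0$ in (8). Since $\|\bar x_{U'}\|^2\ge|U'|\bar x_{\min}^2$,

$$|U|\le p\quad\Longrightarrow\quad|U'|\le\lfloor p/2\rfloor.\tag{9}$$

**Many missing indices.** Suppose that $u>p=q$. The function $n_U$ is continuous and nonincreasing, equals $u$ at $\bar x_{\min}$, and tends to zero. So some $\rho>\bar x_{\min}$ has $n_U(\rho)=q$.

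Each term of $n_U(\rho)$ is at least $\bar x_{\min}/\rho$, so $u\bar x_{\min}\le q\rho$. As $u>q$, this implies $\sqrt u\,\bar x_{\min}\le\sqrt q\,\rho$. By (8) and $w\le q/2$,

$$n_{U'}(\rho)\le\frac{\|\bar x_{U'}\|_1}{\rho}\le\frac{\sqrt w\,\|\bar x_{U'}\|}{\rho}\le\frac{\sqrt{wq}+w}{\sqrt2}\le\Big(\frac12+\frac1{2\sqrt2}\Big)q\le\frac{6q}7 .\tag{10}$$

**Counting the cycles.** Let $U_j$ be the missing set after $j$ cycles of order $q$. Suppose that $|U_j|>q$ for $0\le j\le J$, and choose $\rho_j$ with $n_{U_j}(\rho_j)=q$. For $j<J$, inequality (10) gives $n_{U_{j+1}}(\rho_j)\le6q/7$, so $\rho_{j+1}<\rho_j$. Every term of $n_S$ is nonincreasing in $\rho$. Therefore

$$n_S(\rho_{j+1})-n_S(\rho_j)\ge n_{U_{j+1}}(\rho_{j+1})-n_{U_{j+1}}(\rho_j)\ge q/7 .$$

Since $0<n_S\le s$, we get $J<7s/q$. Thus the missing set has at most $q$ elements at some point within $\lceil7s/q\rceil$ cycles. By (9), further cycles of order $q$ preserve this, and the halving schedule then empties the missing set. The final support has $s$ elements, so it equals $S$.

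A cycle of order $p$ uses $cp+1\le(c+1)p$ iterations. The orders sum to at most $7s+3q\le16s$. $\blacksquare$

### B.5. Proof of Corollary 8

By Theorem 4 with $\lambda=1/4$, HTP misses at most $p$ indices. Since $c+1\le s$, we have $\nu\le\zeta$.

Consider a cycle of order $p'\le p$ that starts with at most $p'$ missing indices. Every set $T$ in its first step satisfies $|T\cup S|\le s+(c+1)p'\le2s$. So Proposition 2, and with it (9), holds under (A1) and (A2) with $k=s$. Induction along the halving schedule completes the proof. $\blacksquare$

### B.6. Proof of Theorem 9

We may assume $d\ge4sk$, since otherwise there is nothing to prove. Let $U$ attain the width. Place the magnitudes outside $U$ on fixed coordinates, each of which contributes $\frac12(x_i-a_i)^2$ to $F$.

At least $d/2$ coordinates remain. Place the magnitudes in $U$ at uniformly random distinct positions among them, and call the resulting nonnegative vector $v$. Let $P$ be the orthogonal projection onto $v^\perp$. These coordinates contribute $\frac12Q(x-v)$ to $F$, where

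$$Q(y)=\|Py\|^2+\frac{\langle\mathbf 1,y\rangle^2}{2k}.$$

This defines a noiseless least-squares problem.

Let $y$ be $2k$-sparse. Cauchy–Schwarz gives $Q(y)\le2\|y\|^2$. Write $y=Py+tv/\|v\|$. The vector $Py$ is $3k$-sparse, and $\langle\mathbf 1,v\rangle=\sqrt w\|v\|$. Hence

$$|t|\sqrt w\le|\langle\mathbf 1,y\rangle|+\sqrt{3k}\,\|Py\|\le\sqrt{5kQ(y)} .$$

It follows that $\|y\|^2\le(1+5k/w)Q(y)\le6kQ(y)/w$. So (A1) and (A2) hold with $m=w/(6k)$ and $M=2$, and $M/m=12k/w\le\kappa$.

If $x$ vanishes on $\operatorname{supp}(v)$, then $P(x-v)=x$. At such points, the value and the gradient of $F$ do not depend on the positions of $v$. Fix the random choices of the algorithm. Until it names one of those positions, it follows a fixed sequence of sets. The first $n$ sets of this sequence cover at most $nk$ coordinates, so they meet $\operatorname{supp}(v)$ with probability at most $2nks/d$. This is at most $1/2$ when $n\le d/(4sk)$. $\blacksquare$

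### B.7. Proof of Corollary 10

Let $\hat x$ be the least-squares fit on $S$, and put $\gamma=\sigma\sqrt{2\log(2d/\delta)/N}$. For $i\in S$, the variable $\hat x_i-\bar x_i$ is centered Gaussian with variance at most $\sigma^2/(Nm)$. For $j\notin S$, the $j$th entry of $\nabla F(\hat x)$ is centered Gaussian with variance at most $\sigma^2/N$. The gradient vanishes on $S$. By a union bound over these $d$ variables, with probability at least $1-\delta$,

$$\|\hat x-\bar x\|_\infty\le\gamma/\sqrt m,\qquad\|\nabla F(\hat x)\|_\infty\le\gamma .$$

The normalization of the columns gives $m\le1$, and $c\ge4$. Hence $\|\hat x-\bar x\|_\infty\le\bar x_{\min}/11$. So $\hat x$ has support $S$, and its width is at most $(12/10)^2w\le q/2$. Its smallest nonzero magnitude is at least $4\sqrt{c+1}\,\gamma/m$, and its noise level $\nu$ is at most $\sqrt{c+1}\,\gamma$. Theorem 7, applied with target $\hat x$, gives the result. $\blacksquare$
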